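# The Average List Size of Reed–Solomon Codes under a Constant Fraction of Insertions or Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Con, Wachter-Zeh and Yaakobi recently carried McEliece's average list size problem over to insertions and deletions, and treated VT codes under two errors. We treat $[n,k]_q$ Reed–Solomon codes of constant rate under $t=\Theta(n)$ errors, for every choice and ordering of the evaluation points and every field of size $q\le 2^{\sqrt n}$. Leave aside the reparametrizations $f(aX+b)$ of the transmitted polynomial $f$. Then, up to an exponentially small term, the average number of incorrect codewords in the list is $O\big(\binom{n+t}{t}q^{k-n}\big)$ under $t$ insertions and $O\big(\binom nt q^{k+t-n}\big)$ under $t\le n-k$ deletions. An explicit coset of the code avoids reparametrizations, and for it both estimates are tight up to a constant factor and an additive $1$. This coset corrects a constant fraction of random insertions, or of random deletions, with redundancy within $O(1)$ symbols of the optimum over all codes. After an exponentially small fraction of its codewords is removed, it also corrects $n-k-O(n/\log q)$ adversarial insertions and deletions, well beyond the half-Singleton bound for linear codes. The results are combinatorial, and we give no efficient decoder.

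## I. Introduction

Under substitutions, all Reed–Solomon (RS) codes with the same parameters have the same distance distribution. Under the insertions and deletions introduced by Levenshtein [1], the evaluation points and their order matter a great deal. A cyclic RS code of dimension at least two cannot correct even one deletion. Moreover, by the half-Singleton bound [2], a linear $[n,k]$ code that corrects $t\ge1$ deletions has $t\le n-2k+1$. Con, Shpilka and Tamo [3] attained this bound with specially chosen points over very large fields. Con, Guo, Li and Zhang [4] approached it with random points over fields of linear size, and asked whether affine RS codes can approach the full Singleton bound. Random orderings are studied in [5], [6].

Work on list-decoding RS codes from these errors has focused on the largest list. Liu, Tjuawinata and Xing [7] derived list bounds from the minimum distance, and Banerjee *et al.* [8] gave an efficient decoder when $tk=O(n)$. Verma, Hollanti and Tajeddine [9] extended the half-Singleton bound to lists. For fixed $k$, Li [10] showed that suitable RS codes have bounded lists when only $k+1$ symbols survive.

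McEliece [11], following earlier work with Swanson [12], studied the *average* list of an RS code under substitutions. He found that it is well predicted by treating the other codewords as random words. Banerjee, Con, Wachter-Zeh and Yaakobi [13] recently defined the analogous averages $\bar L_{\rm ins}$ and $\bar L_{\rm del}$. For binary VT codes and two errors, they proved that $\bar L_{\rm ins}<(n+12)/4$, while $\bar L_{\rm del}>n/2-10$ on average over the VT codes of length $n$. Their definitions lead back to the codes that McEliece considered.

**Question.** *Does McEliece's prediction hold for RS codes under insertions and deletions, whatever the evaluation points are?*

The predicted values under $t$ insertions and under $t$ deletions are
$$\Lambda_{\rm ins}\triangleq\binom{n+t}{t}q^{k-n},\qquad \Lambda_{\rm del}\triangleq\binom nt q^{k+t-n}.$$
There is one evident obstruction. If the evaluation points are $1,\dots,n$ in a prime field and the first symbol of the codeword of $f(X)$ is deleted, then $f(X+1)$ also explains the received word.

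We show that affine substitutions are the only obstruction, provided that $k$ and $t$ are proportional to $n$ and $q\le2^{\sqrt n}$. They can be removed by adding one fixed polynomial to every message, which gives what we call the *pinned* code. For this code, and for either type of error (with $t\le n-k$ for deletions), Theorems 6 and 13 give
$$\exp(-O(n/q))\,\Lambda-1\ \le\ \bar L\ \le\ \exp(O(n/q))\,\Lambda+2^{-\Omega(n)}.$$
Since $q\ge n$, the factors in front of $\Lambda$ are bounded. The upper bound also holds for the RS code itself if reparametrizations of the transmitted polynomial are not counted.

Thus the average list of the pinned code jumps from $O(1/q)$ to $\Omega(q)$ when the dimension increases by three. No code can improve on the location of this jump by more than $O(1)$ symbols (Corollary 14). We know of no earlier explicit code over an alphabet of polynomial size that comes this close to the optimum for a constant fraction of random deletions. Codes based on synchronization strings [14] are efficient and handle adversarial errors, but their guarantees allow a gap in the rate.

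The jump occurs $(1-o(1))t$ symbols later for insertions than for deletions. This measures, for RS codes, the asymmetry studied in [13]. We also show that almost every codeword of the pinned code withstands adversarial errors almost up to the Singleton bound (Theorem 5). This answers an almost-all-codewords version of the question in [4].

Our starting point is the rank condition on two aligned Vandermonde matrices used in [3], [4]. There the evaluation points are special or random. Here they are arbitrary, so we must understand all alignments of deficient rank. We show that these are exponentially rare (Lemma 7), and that a large deficiency forces a relation $\rho(\alpha_i)=\sigma(\alpha_j)$ of bounded degree between aligned points (Lemma 9).

Several ingredients adapt known ideas. Lemma 3 is a robust form of the fact that a generalized RS code determines its points up to a fractional linear map [15]. The step-by-step exposure in Lemma 7 is in the spirit of [4]. Recovering a generalized RS code from products of a subcode is an idea of Wieschebrink [16]. Lemma 8 follows Castelnuovo's hyperplane section argument [17], with Hamidoune's atom method [18], in its linear form [19], replacing general position.

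## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. Vectors are multiplied coordinatewise, and functions are applied to them coordinatewise. For a vector $\boldsymbol x$ over $\mathbb F_q$, let
$$\mathcal P_a(\boldsymbol x)\triangleq\{P(\boldsymbol x):P\in\mathbb F_q[X],\ \deg P<a\}.$$
If $\boldsymbol x\in\mathbb F_q^\ell$ has distinct entries and $a\le \ell$, then $\mathcal P_a(\boldsymbol x)^\perp=\boldsymbol u\,\mathcal P_{\ell-a}(\boldsymbol x)$ for some $\boldsymbol u$ without zero entries. Every nonzero vector of this dual has weight greater than $a$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Constants have degree $0$.

Let $\mathcal D_t(\boldsymbol x)$ and $\mathcal I_t(\boldsymbol x)$ be the sets of words obtained from $\boldsymbol x\in\mathbb F_q^n$ by $t$ deletions and by $t$ insertions. By [20],
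$$|\mathcal I_t(\boldsymbol x)|=I_t(n)\triangleq\sum_{i=0}^t\binom{n+t}{i}(q-1)^i\ \ge\ \binom{n+t}{t}(q-1)^t.\tag{1}$$

**Definition 1.** Let $\boldsymbol\alpha\in\mathbb F_q^n$ have distinct entries, let $1\le k\le n$, and let $h\in\mathbb F_q[X]$ have degree at most $k+4$. Put
$$\mathcal C_h\triangleq\{f(\boldsymbol\alpha):\deg(f-h)<k\}.$$
Thus $\mathcal C_0$ is the RS code and $\mathcal C_h$ is a coset of it. The codewords of $f$ and $g$ are *equivalent* if $f(X)=g(aX+b)$ for some $a\ne0$ and $b$. The *pinned code* is $\mathcal C_h$ with
$$h=X^d+X^{d-2}+X^{d-3},$$
where $d\in\{k+3,k+4\}$ is not divisible by the characteristic.

Distinct codewords of the pinned code are inequivalent. Indeed, if $f(X)=g(aX+b)$, then the coefficient of $X^{d-1}$ gives $b=0$. The next two coefficients give $a^{d-2}=a^{d-3}=1$, so $a=1$.

**Definition 2** ([13]). The *average list sizes* of a code $\mathcal C$ are
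$$\bar L_{\rm ins}(t,\mathcal C)\triangleq\frac1{|\mathcal C|}\sum_{\boldsymbol c\in\mathcal C}\frac1{|\mathcal I_t(\boldsymbol c)|}\sum_{\boldsymbol y\in\mathcal I_t(\boldsymbol c)}|\mathcal D_t(\boldsymbol y)\cap\mathcal C\setminus\{\boldsymbol c\}|,$$
$$\bar L_{\rm del}(t,\mathcal C)\triangleq\frac1{|\mathcal C|}\sum_{\boldsymbol c\in\mathcal C}\frac1{|\mathcal D_t(\boldsymbol c)|}\sum_{\boldsymbol y\in\mathcal D_t(\boldsymbol c)}|\mathcal I_t(\boldsymbol y)\cap\mathcal C\setminus\{\boldsymbol c\}|.$$

For $\mathcal C=\mathcal C_h$, we write $\bar L^*_{\rm ins}$ and $\bar L^*_{\rm del}$ for the same averages with only the codewords inequivalent to $\boldsymbol c$ counted. For the pinned code, $\bar L^*=\bar L$.

An *alignment* of length $\ell$ is a pair $(I,J)$ of $\ell$-subsets of $[n]$, each listed in increasing order. It is *affine* if some polynomial $\varphi$ of degree one satisfies $\alpha_{J_i}=\varphi(\alpha_{I_i})$ for at least $k+5$ indices $i$. In that case, $f(\boldsymbol\alpha_I)=g(\boldsymbol\alpha_J)$ implies $f=g\circ\varphi$ for all $f,g$ of degree at most $k+4$. Hence *inequivalent codewords can agree only along non-affine alignments*.

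Put $A_I\triangleq\mathcal P_k(\boldsymbol\alpha_I)$. The *defect* of $(I,J)$ is
$$z=z(I,J)\triangleq\dim(A_I^\perp\cap A_J^\perp)=\ell-\dim(A_I+A_J).$$
It is at most $\max\{0,\ell-k\}$. Counting solutions of a linear system gives
$$|\{(\boldsymbol c,\boldsymbol c')\in\mathcal C_h^2:\boldsymbol c_I=\boldsymbol c'_J\}|\le q^{2k-\ell+z}.\tag{2}$$

In asymptotic statements, $\varepsilon\in(0,1/2)$ is fixed and $n$ is sufficiently large in terms of $\varepsilon$. Implied constants may depend on $\varepsilon$. All estimates are uniform in $q,k,t,\boldsymbol\alpha$ and $h$ within the stated ranges.

## III. Adversarial Errors on Typical Codewords

We first show that two generalized RS codes can nearly coincide only if their evaluation points are closely related. Repeated points are allowed because they arise in Section V.

**Lemma 3.** *Let $\boldsymbol x,\boldsymbol y,\boldsymbol u,\boldsymbol v\in\mathbb F_q^\ell$, where $\boldsymbol u$ has no zero entry and $\boldsymbol x$ has exactly $\nu$ distinct entries. Put $A=\boldsymbol u\mathcal P_a(\boldsymbol x)$ and $B=\boldsymbol v\mathcal P_b(\boldsymbol y)$. Let $s\ge1$ be an integer with $\min\{a,\nu-a\}>12s$, and suppose that $A\cap B$ has codimension at most $s$ in both $A$ and $B$. Then there are a rational function $\varphi$ of degree at most one and a set $E$ of at most $3s$ field elements such that $y_i=\varphi(x_i)$ whenever $x_i\notin E$.*

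*Proof.* Fix $1\le j\le2s+1$ and put $m=2s+j$. On a vector $\boldsymbol w\in A$, impose in turn the conditions $\boldsymbol w\in B$, $\boldsymbol y^j\boldsymbol w\in B$ and $\boldsymbol y^j\boldsymbol w\in A$. They cost at most $s$, $j$ and $s$ dimensions, where the middle bound uses $\boldsymbol y^jB\subseteq\boldsymbol v\mathcal P_{b+j}(\boldsymbol y)$. Hence
$$\mathcal N=\{R:\deg R<a,\ \boldsymbol y^jR(\boldsymbol x)\in\mathcal P_a(\boldsymbol x)\}$$
has dimension at least $a-m$. Its nonzero elements therefore miss at most $m$ of the degrees $0,\dots,a-1$. For $R\in\mathcal N$, let $R^*$ be the polynomial of degree less than $a$ with $R^*(\boldsymbol x)=\boldsymbol y^jR(\boldsymbol x)$.

Choose a nonzero $R\in\mathcal N$ of least degree $d$, so that $d\le m$. We claim that $e=\deg R^*$ is also at most $m$. We may assume that $e>d$. Let $S\in\mathcal N$ be nonzero with $\deg S<\nu-e$. Then $R^*S-RS^*$ has degree less than $\nu$ and vanishes on $\boldsymbol x$, so it is zero. This forces $\deg S<a+d-e$.

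Thus $\mathcal N$ misses all degrees from $a+d-e$ to $\min\{a,\nu-e\}-1$, as well as all degrees below $d$. These are $\min\{e,\nu-a\}$ degrees in total. Since $\nu-a>m$, the claim follows.

The function $\varphi_j=R^*/R$ therefore has degree at most $2s+j$. It satisfies $y_i^j=\varphi_j(x_i)$ unless $x_i$ is one of the at most $2s+j$ roots of $R$. For $j\le2s$, the function $\varphi_{j+1}-\varphi_j\varphi_1$ has degree at most $12s$ and at least $\nu-12s>12s$ zeros, so it is zero. Hence $\varphi_{2s+1}=\varphi_1^{2s+1}$, and
$$(2s+1)\deg\varphi_1\le4s+1.$$
We may thus take $\varphi=\varphi_1$. ∎

**Lemma 4.** *Let $(I,J)$ be a non-affine alignment of length $\ell$, and suppose that $\mu=\min\{k,\ell-k\}\ge13$. Then $z(I,J)\le\ell-k-\mu/12$.*

*Proof.* Suppose not, and put $s=\lceil\mu/12\rceil-1\ge1$. Then $\dim(A_I+A_J)\le k+s$, so $A_I\cap A_J$ has codimension at most $s$ in both spaces. By Lemma 3, we have $\alpha_{J_i}=\varphi(\alpha_{I_i})$ on at least $\ell-3s\ge k+5$ indices, where $\deg\varphi\le1$.

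The function $\varphi$ is nonconstant because the evaluation points are distinct. Since the alignment is not affine, $\varphi=\beta+\gamma/(X-\pi)$ with $\gamma\ne0$. On those indices, $A_I+A_J$ then contains the evaluations of $(X-\pi)^j$ for all $|j|<k$. Its dimension is therefore at least $\min\{2k-1,\ell-3s\}>k+s$, a contradiction. ∎

**Theorem 5.** *Let $q$, $\boldsymbol\alpha$ and $h$ be as in Definition 1, and suppose that $\mu=\min\{k,n-k-t\}\ge13$. The fraction of codewords of $\mathcal C_h$ that share a subsequence of length $n-t$ with an inequivalent codeword is at most*
$$\binom nt^2q^{-\mu/12}.$$
*The same quantity bounds $\bar L^*_{\rm del}(t,\mathcal C_h)$. For the pinned code, removing these codewords leaves a code that corrects any $t$ insertions and deletions in total.*

*Proof.* By (2) and Lemma 4, each non-affine alignment of length $n-t$ admits at most $|\mathcal C_h|q^{-\mu/12}$ pairs with $\boldsymbol c_I=\boldsymbol c'_J$. Summing over the alignments gives both bounds. Finally, two codewords within $t$ insertions and deletions of the same word share a subsequence of length $n-t$. ∎

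For example, if $k\ge\varepsilon n$ and $t\le n-k-25n/\log q-13$, then the removed fraction is at most $2^{-n/12}$.

## IV. List-decoding from Insertions

Near the threshold, two typical embeddings into the received word overlap in fewer than $k$ positions, and so have defect zero. Lemma 4 suffices for the remaining ones.

**Theorem 6.** *Let $n\le q\le2^{\sqrt n}$, $\varepsilon n\le k\le n$ and $\varepsilon n\le t\le n/\varepsilon$. For all $\boldsymbol\alpha$ and $h$ as in Definition 1,*
$$\bar L^*_{\rm ins}(t,\mathcal C_h)\le\exp(O(n/q))\,\Lambda_{\rm ins}+2^{-\Omega(n)}.$$
*Conversely, every code $\mathcal C\subseteq\mathbb F_q^n$ of size $q^k$ satisfies $\bar L_{\rm ins}(t,\mathcal C)\ge(1-1/q)^t\Lambda_{\rm ins}-1$.*

*Proof.* Put $r=n-k$. Let $S,S'\subseteq[n+t]$ be $n$-subsets with $|S\cap S'|=\ell$. The ranks of their common elements in $S$ and in $S'$ form an alignment of length $\ell$. Let $z$ be its defect. By (2), the number of triples $(\boldsymbol c,\boldsymbol c',\boldsymbol y)$ with $\boldsymbol y_S=\boldsymbol c$ and $\boldsymbol y_{S'}=\boldsymbol c'$ is at most
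$$q^{2k-\ell+z}\,q^{n+t-(2n-\ell)}=|\mathcal C_h|\,q^t\,q^{z-r}.$$
Together with (1), this gives
$$\bar L^*_{\rm ins}(t,\mathcal C_h)\le(1-1/q)^{-t}\max_S\sum_{S'}q^{z-r},\tag{3}$$
where the sum is over the sets $S'$ whose alignment with $S$ is non-affine.

If $r\ge26$, then every term of this sum satisfies
$$r-z\ge\min\{2k,r\}/24.\tag{4}$$
When $\ell-k<r/2$, this holds because $z<r/2$. Otherwise it follows from Lemma 4.

Suppose first that $r\log q\ge24(2n+t)$. Then $r\ge26$ and $2k\log q\ge24(2n+t)$. By (4), the sum in (3) is at most $2^{n+t}2^{-2n-t}=2^{-n}$.

Otherwise $r=O(n/\log n)$. The terms with $z=0$ contribute at most $\Lambda_{\rm ins}$. If $z>0$, then $\ell>k$, so $|S\setminus S'|<r$. There are only $2^{o(n)}$ such sets $S'$, and we distinguish two cases.

- If $q^r>2^{\varepsilon n/2}$, then $r\ge26$, and (4) bounds each of their terms by $2^{-\varepsilon n/48}$.
- If $q^r\le2^{\varepsilon n/2}$, we bound each of their terms by $1$. Here $\Lambda_{\rm ins}\ge2^{\varepsilon n/2}$, because $\binom{n+t}t\ge2^{\varepsilon n}$.

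In all cases the sum is at most $\Lambda_{\rm ins}+2^{-\Omega(n)}(1+\Lambda_{\rm ins})$. The upper bound follows, since $q\le2^{\sqrt n}$ gives $2^{-\Omega(n)}\le n/q$.

For the converse, let $\tau(\boldsymbol y)=|\mathcal D_t(\boldsymbol y)\cap\mathcal C|$. By the Cauchy–Schwarz inequality,
$$1+\bar L_{\rm ins}(t,\mathcal C)=\frac{\sum_{\boldsymbol y}\tau(\boldsymbol y)^2}{|\mathcal C|I_t(n)}\ge\frac{|\mathcal C|I_t(n)}{q^{n+t}}.$$
Now apply (1). ∎

## V. List-decoding from Deletions

Under deletions, every received symbol belongs to both competing codewords, so any alignment might have positive defect. Throughout this section we assume
$$n\le q\le2^{\sqrt n},\qquad k\ge\varepsilon n,\qquad\varepsilon n\le t\le n-k.\tag{5}$$
We write $\ell=n-t$, $r=\ell-k$ and $\Lambda=\Lambda_{\rm del}=\binom ntq^{-r}$. The threshold $\Lambda\approx1$ lies at $r=\Theta(n/\log q)=o(n)$.

We begin by showing that a positive defect is rare.

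**Lemma 7.** *There is $\kappa=\kappa(\varepsilon)\in(0,1)$ with the following property. Let $W\subseteq\mathbb F_q^\ell$ be a subspace, and suppose that $r$ and $\dim W$ are at most $\varepsilon n/40$. Then a uniformly random $\ell$-subset $J\subseteq[n]$ satisfies*
$$\Pr[W\cap A_J^\perp\ne0]\le2^{-\kappa n}.$$

*Proof.* Group the positions into pairs $\{1,2\},\{3,4\},\dots$, and call a pair *split* if it contains exactly one element of $J$. Put $m=\lfloor\varepsilon n/4\rfloor$.

If positions are selected independently with probability $\ell/n$, then each pair is split with probability at least $\varepsilon$. Also, exactly $\ell$ positions are selected with probability at least $1/(n+1)$. By Chernoff's bound, $J$ therefore has at least $m$ split pairs, except with probability $2^{-\Omega(n)}$.

Condition on which pairs are the first $m$ split ones, and on $J$ outside these pairs. The choices inside them are $m$ independent fair bits. Let $T$ be the set of $\ell+m$ positions that $J$ can still occupy. For $\boldsymbol v\in\mathbb F_q^n$ supported on $T$, form $\bar{\boldsymbol v}\in\mathbb F_q^\ell$ by restricting to $T$ and replacing the two entries of each of the $m$ pairs by their sum. Define
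$$U=\{\boldsymbol v\in\mathcal C_0^\perp:\operatorname{supp}\boldsymbol v\subseteq T,\ \bar{\boldsymbol v}\in W\}.$$
This space does not depend on the $m$ bits. If $\boldsymbol v\in U$ and $\bar{\boldsymbol v}=0$, then $\boldsymbol v$ has weight at most $2m\le k$, so $\boldsymbol v=0$. Thus $\dim U\le\dim W$. A nonzero vector of $W\cap A_J^\perp$, placed at the positions $J$, gives a nonzero vector of $U$ that vanishes at the $m$ unchosen positions.

Reveal the bits one at a time. Let $U'\subseteq U$ consist of the vectors that vanish at the unchosen positions revealed so far. Suppose that $U'\ne0$ and that more than $r$ pairs are unrevealed. A nonzero vector of $U'$ cannot vanish on all unrevealed pairs, since its weight would be less than $\ell-r=k$. We may therefore reveal next a pair on which $U'$ does not vanish. With probability at least $1/2$, this lowers $\dim U'$.

This step can be repeated $m-r$ times, unless $U'$ becomes zero first. So $U'$ is nonzero at the end with probability at most $\Pr[\mathrm{Bin}(m-r,1/2)<\dim W]=2^{-\Omega(n)}$. ∎

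Rarity alone is not enough, because (2) weights an alignment by $q^z$. To describe the alignments of large defect we use the next lemma, which is proved in Appendix A. For a space $Z$, we write $Z^m$ for the span of all products of $m$ of its elements.

**Lemma 8.** *Let $z\ge2$, and let $P_1,\dots,P_z\in\mathbb F_q[X]$ be linearly independent, with greatest common divisor $1$ and largest degree $d$. Suppose that their ratios generate the field $\mathbb F_q(X)$ over $\mathbb F_q$, and let $Z$ be their span. Then, for every $m\ge1$, the space $Z^m$ has codimension at most $2d^2/(z-1)$ among the polynomials of degree at most $md$.*

**Lemma 9.** *For every $\eta\in(0,1)$ there is an integer $K$ with the following property. Let $r\ge1$, let $(I,J)$ have length $\ell=k+r\ge Kr$, and let its defect satisfy $z\ge\eta r+1$. Then there are nonconstant $\rho,\sigma\in\mathbb F_q(X)$ of degree at most $r/(z-1)$ such that*
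$$\rho(\alpha_{I_i})=\sigma(\alpha_{J_i})$$
*for all but at most $Kr$ indices $i$.*

*Proof.* Let $\boldsymbol w_1,\dots,\boldsymbol w_z$ be a basis of $W=A_I^\perp\cap A_J^\perp$. Write $\boldsymbol w_j=\boldsymbol uR_j(\boldsymbol\alpha_I)$, where $\deg R_j<r$ and $\boldsymbol u$ has no zero entry. By Lüroth's theorem, the field generated by the ratios of the $R_j$ is $\mathbb F_q(\rho)$ for some nonconstant $\rho=\rho_0/\rho_1$ in lowest terms. Hence
$$(R_1:\dots:R_z)=(P_1(\rho):\dots:P_z(\rho))$$
for polynomials $P_j$ that satisfy the hypotheses of Lemma 8. By linear independence, their largest degree $d$ is at least $z-1\ge\eta r$.

The polynomials $\rho_1^dP_j(\rho)$ have no common factor and have largest degree $d\deg\rho$. So $R_j=G\rho_1^dP_j(\rho)$ for a polynomial $G$ with $\deg G+d\deg\rho<r$. In particular, $d<r$ and $\deg\rho\le r/(z-1)\le1/\eta$. The same construction for $J$ gives $\sigma$, $P'_j$ and $d'$.

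Discard the fewer than $r$ indices $i$ at which $G\rho_1^d$ vanishes at $\alpha_{I_i}$, and do the same for $J$. On the remaining indices, put $\boldsymbol x=\rho(\boldsymbol\alpha_I)$ and $\boldsymbol y=\sigma(\boldsymbol\alpha_J)$. There we have
$$\boldsymbol w_j=\boldsymbol u'P_j(\boldsymbol x)=\boldsymbol v'P'_j(\boldsymbol y)\qquad(1\le j\le z),$$
where $\boldsymbol u'$ and $\boldsymbol v'$ have no zero entries.

Let $m=\lceil36/\eta^2\rceil$ and $s=\lceil2r/\eta\rceil\le3r/\eta$. By Lemma 8, the restriction of $W^m$ to these indices has codimension at most $s$ in each of
$$A=(\boldsymbol u')^m\mathcal P_{md+1}(\boldsymbol x)\quad\text{and}\quad B=(\boldsymbol v')^m\mathcal P_{md'+1}(\boldsymbol y).$$
Here $12s<md+1\le mr$. No value occurs more than $1/\eta$ times in $\boldsymbol x$ or in $\boldsymbol y$, so $\boldsymbol x$ has at least $\eta(\ell-2r)$ distinct entries.

For large $K$, Lemma 3 therefore applies. It gives $y_i=\varphi(x_i)$ on all but $3s/\eta$ of the remaining indices, with $\deg\varphi\le1$. The bound on repetitions in $\boldsymbol y$ rules out a constant $\varphi$. Replacing $\rho$ by $\varphi\circ\rho$ proves the lemma, with at most $2r+9r/\eta^2$ exceptional indices. ∎

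A relation of degree $m$ permits a defect of about $r/m$. At the threshold, this increases the weight of an alignment by about $\binom nt^{1/m}$. The next lemma, proved in Appendix B, shows that such relations are rare enough to offset the increase.

**Lemma 10.** *Fix $m\ge2$, and let $\varepsilon n/2\le\ell'\le(1-\varepsilon)n$. Let $\boldsymbol x$ and $\boldsymbol y$ be words of length $n$, in each of which no symbol occurs more than $m$ times. Then at most $2^{-\Omega(n)}\binom n{\ell'}^{2-1/m}$ alignments of length $\ell'$ satisfy $\boldsymbol x_I=\boldsymbol y_J$. The constants here may depend on $m$.*

We now combine these lemmas. For $\boldsymbol c\in\mathcal C_h$, let $N(\boldsymbol c)$ be the number of triples $(I,J,\boldsymbol c')$ in which $(I,J)$ is a non-affine alignment of length $\ell$, $\boldsymbol c'\in\mathcal C_h$, and $\boldsymbol c_I=\boldsymbol c'_J$. For $\mathcal C'\subseteq\mathcal C_h$, put
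$$\Phi(\mathcal C')\triangleq\frac1{|\mathcal C_h|\binom nt}\sum_{\boldsymbol c\in\mathcal C'}N(\boldsymbol c).$$
Let $j_0=\lceil5n/\log q\rceil=o(n)$.

**Lemma 11.** *Suppose that $r\log q\le36n$. If $\mathcal C'$ is an affine subspace of $\mathcal C_h$ of codimension $j\le j_0$, then*
$$\Phi(\mathcal C')\le q^{-j}\Lambda+2^{-\Omega(n)}(1+\Lambda).$$

*Proof.* Let $W_I\subseteq\mathbb F_q^\ell$ be the dual of the direction space of $\mathcal C'$ restricted to $I$. Since $\ell\ge k$, its dimension is $r+j=o(n)$. We divide the non-affine alignments into three classes, using the constant $\kappa$ of Lemma 7.

*Class 1: $W_I\cap A_J^\perp=0$.* The map $(\boldsymbol c,\boldsymbol c')\mapsto\boldsymbol c_I-\boldsymbol c'_J$ from $\mathcal C'\times\mathcal C_h$ to $\mathbb F_q^\ell$ is surjective. It therefore has exactly $|\mathcal C_h|q^{-j-r}$ zeros. This class contributes at most $q^{-j}\Lambda$.

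For the other classes we use (2), by which one alignment contributes at most $q^{z-r}/\binom nt$.

*Class 2: $W_I\cap A_J^\perp\ne0$ and $q^z\le2^{\kappa n/2}$.* By Lemma 7, applied for each $I$, there are at most $2^{-\kappa n}\binom nt^2$ such alignments. They contribute at most $2^{-\kappa n/2}\Lambda$.

*Class 3: $q^z>2^{\kappa n/2}$.* Here $r\ge z>\kappa\sqrt n/2$ and $z>\kappa r/72$. So Lemma 9 applies with $\eta=\kappa/144$. It gives functions $\rho,\sigma$ of degree at most $1/\eta$, for which there are $q^{O(1)}=2^{o(n)}$ choices. Fix one choice, and let $m$ be the larger of the two degrees. The alignments assigned to this choice have $z\le1+r/m$.

The words $\rho(\boldsymbol\alpha)$ and $\sigma(\boldsymbol\alpha)$ over $\mathbb F_q\cup\{\infty\}$ contain no symbol more than $m$ times. Each alignment under consideration contains an alignment of length $\ell'=\ell-Kr$ along which these words agree. Each shorter alignment has at most $\binom n{Kr}^2=2^{o(n)}$ extensions, and $\binom n{\ell'}\le2^{o(n)}\binom nt$.

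If $m=1$, then the first set of the shorter alignment determines the second. So there are at most $2^{o(n)}\binom nt$ alignments. By Lemma 4, each satisfies
$$q^{z-r}\le q^{-r/12}\le q^{-z/12}\le2^{-\kappa n/24}.$$
Their total contribution is $2^{-\Omega(n)}$.

If $m\ge2$, then Lemma 10 bounds the contribution by
$$2^{-\Omega(n)}\binom nt^{1-1/m}q^{1+r/m-r}=2^{-\Omega(n)}\,q\,\Lambda^{1-1/m}\le2^{-\Omega(n)}(1+\Lambda).$$
Summing over the choices of $\rho$ and $\sigma$ completes the proof. ∎

With $j=0$, Lemma 11 already handles deletions at uniformly random positions. Definition 2 instead draws uniformly from the *distinct* subsequences of $\boldsymbol c$. To pass between the two, we count the alignments of a codeword with itself.

**Claim 12.** *At most $\binom nt\binom nj(16/\varepsilon)^j$ alignments $(I,J)$ of length $\ell$ have $I_i\ne J_i$ for exactly $j$ indices $i$. For each of them, the set $\mathcal C_{I,J}=\{\boldsymbol c\in\mathcal C_h:\boldsymbol c_I=\boldsymbol c_J\}$ is empty or is an affine subspace of codimension between $\min\{j,\lfloor k/2\rfloor\}$ and $j$.*

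*Proof.* There are at most $\binom nj$ choices for the set $E$ of differing indices. Sort the at most $2j$ positions in $\{I_i,J_i:i\in E\}$, and record which belong to $I$ and which belong to $J$. There are at most $16^j$ records.

The set $E$ and the record determine the relative order of all the $I_i$ and $J_i$, including equalities. It remains to choose $I\cup J$, which has a known size $\ell+j'$ with $0\le j'\le j$. There are $\binom n{\ell+j'}\le\binom n\ell\varepsilon^{-j}$ choices.

The equations $c_{I_i}=c_{J_i}$ for $i\in E$ are independent on $\mathbb F_q^n$, because $\max\{I_i,J_i\}$ strictly increases with $i$. Any $\lfloor k/2\rfloor$ or fewer of them involve at most $k$ coordinates, and these coordinates take all possible values on $\mathcal C_h$. ∎

**Theorem 13.** *Assume (5). For all $\boldsymbol\alpha$ and $h$ as in Definition 1,*
$$\bar L^*_{\rm del}(t,\mathcal C_h)\le\exp(O(n/q))\,\Lambda_{\rm del}+2^{-\Omega(n)}$$
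*and*
$$\bar L_{\rm del}(t,\mathcal C_h)\ge\exp(-O(n/q))\,\Lambda_{\rm del}-1.$$

*Proof.* The Cauchy–Schwarz inequality, applied to the fibers of $I\mapsto\boldsymbol c_I$, gives
$$\frac1{|\mathcal D_t(\boldsymbol c)|}\le\binom nt^{-2}|\{(I,J):\boldsymbol c_I=\boldsymbol c_J\}|.\tag{6}$$

If $r\log q>36n$, then Theorem 5 gives $\bar L^*_{\rm del}\le4^n2^{-3n}$, which suffices. Suppose that $r\log q\le36n$. By (6),
$$\bar L^*_{\rm del}(t,\mathcal C_h)\le\frac1{|\mathcal C_h|}\sum_{\boldsymbol c}\frac{N(\boldsymbol c)}{|\mathcal D_t(\boldsymbol c)|}\le\binom nt^{-1}\sum_{I,J}\Phi(\mathcal C_{I,J}).$$
Since $\ell\ge k$, we have $N(\boldsymbol c)\le4^n$. So the alignments with more than $j_0$ differing indices contribute at most $16^nq^{-j_0}\le2^{-n}$. By Claim 12 and Lemma 11, the others contribute at most
$$\sum_{j\le j_0}\binom nj\Big(\frac{16}\varepsilon\Big)^j\Big(q^{-j}\Lambda+2^{-\Omega(n)}(1+\Lambda)\Big)\le\exp\Big(\frac{16n}{\varepsilon q}\Big)\Lambda+2^{-\Omega(n)}(1+\Lambda),$$
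where we used $j_0=o(n)$. As $2^{-\Omega(n)}\le n/q$, the upper bound follows.

For the lower bound, let $\boldsymbol c$ be uniform in $\mathcal C_h$ and write $D(\boldsymbol c)=|\mathcal D_t(\boldsymbol c)|$. By (6) and Claim 12,
$$\binom nt\,\mathbb E\,[1/D(\boldsymbol c)]\le\exp\Big(\frac{16n}{\varepsilon q}\Big)+4^nq^{-j_0}\le\exp(O(n/q)).\tag{7}$$
Two applications of Cauchy–Schwarz and one of Jensen's inequality give
$$1+\bar L_{\rm del}(t,\mathcal C_h)\ge q^{-k}\sum_{\boldsymbol y\in\mathbb F_q^\ell}\Big(\sum_{\boldsymbol c\in\mathcal I_t(\boldsymbol y)\cap\mathcal C_h}D(\boldsymbol c)^{-1/2}\Big)^2\ge q^{k-\ell}\big(\mathbb E\,D(\boldsymbol c)^{1/2}\big)^2\ge\frac{q^{k-\ell}}{\mathbb E\,[1/D(\boldsymbol c)]}.$$
Now apply (7). ∎

Finally, we compare the pinned code with arbitrary codes. By *random insertions* we mean a uniform element of $\mathcal I_t(\boldsymbol c)$. By *random deletions* we mean the deletion of a uniform $t$-subset of positions. In both cases the codeword $\boldsymbol c$ is uniform.

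**Corollary 14.** *Let $n\le q\le2^{\sqrt n}$ and $\varepsilon n\le t\le(1-\varepsilon)n$. Put*
$$k^*=n-\log_q\binom{n+t}t\ \text{ for insertions},\qquad k^*=n-t-\log_q\binom nt\ \text{ for deletions}.$$
*For either type of error and every $\boldsymbol\alpha$ with distinct entries, the following hold.*

1. *The pinned code of dimension $\lfloor k^*\rfloor-1$ has average list size $O(1/q)$. It corrects $t$ random errors with failure probability $O(1/q)$.*
2. *The pinned code of dimension $\lceil k^*\rceil+1$ has average list size $\Omega(q)$.*
3. *There is $K'=K'(\varepsilon)$ such that, for any code in $\mathbb F_q^n$ of size at least $q^{k^*+K'}$, every decoder for $t$ random errors succeeds with probability $o(1)$.*

*Proof.* The predicted value is at most $1/q$ in part 1 and at least $q$ in part 2. The list sizes therefore follow from Theorems 6 and 13, with $\varepsilon/2$ in place of $\varepsilon$. The failure probability in part 1 is at most $\bar L_{\rm ins}$ for insertions. For deletions it is at most $\Phi(\mathcal C_h)$, which is $O(1/q)$ by Lemma 11.

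In part 3, a decoder for insertions succeeds with probability at most $q^{n+t}/(|\mathcal C|I_t(n))=O(q^{k^*}/|\mathcal C|)$. The deletion case is Lemma 16 in Appendix C. ∎

**Remark 15.** The proofs of Theorems 6 and 13 count every codeword that arises from a non-affine alignment. Any other codeword in the list is determined by the transmitted one and by a map $\varphi$ of an affine alignment. Two matched pairs of points determine $\varphi$, so there are at most $\binom n2^2/\binom k2=O(n^2)$ such maps. For the linear code $\mathcal C_0$, the upper bounds therefore hold for the unstarred averages after adding $O(n^2)$. They hold with no added term if the identity is the only such map.

## Appendix

### A. Proof of Lemma 8

Let $\mathbb K=\mathbb F_q(\lambda_1,\dots,\lambda_z)$, where the $\lambda_i$ are indeterminates, and put $P=\sum_i\lambda_iP_i$. This polynomial is linear in the $\lambda_i$, and the $P_i$ have no common factor. By Gauss's lemma, $P$ is irreducible in $\mathbb K[X]$ and divides no nonzero element of $\mathbb F_q[X]$. So $\mathbb L=\mathbb K[X]/(P)$ is a field of degree $d$ over $\mathbb K$, and it contains $\mathbb F_q(X)$.

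Let $V\subseteq\mathbb L$ be the $\mathbb K$-span of the ratios $P_i/P_1$. It contains $1$, and by hypothesis it generates the field $\mathbb L$ over $\mathbb K$. Its dimension is $z-1$, since the multiples of $P$ of degree at most $d$ form a line.

Put $\theta=(z-1)/(2d)\le1/2$. For a nonzero $\mathbb K$-subspace $U\subseteq\mathbb L$, let $UV$ be the span of the products, and define
$$\psi(U)=\dim UV-(1-\theta)\dim U.$$
This function is unchanged when $U$ is multiplied by a nonzero element of $\mathbb L$. If $U\cap U'\ne0$, then
$$\psi(U+U')+\psi(U\cap U')\le\psi(U)+\psi(U'),$$
because $(U\cap U')V\subseteq UV\cap U'V$. Hence a nonzero intersection of two minimizers of $\psi$ is again a minimizer.

Let $\mathbb H$ be a minimizer of least dimension, scaled to contain $1$. For nonzero $x\in\mathbb H$, the intersection $\mathbb H\cap x\mathbb H$ contains $x$, so $x\mathbb H=\mathbb H$. Thus $\mathbb H$ is a subfield containing $\mathbb K$.

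If $\mathbb H=\mathbb L$, then $\psi(\mathbb H)=\theta d$. Otherwise $\mathbb HV$ is an $\mathbb H$-vector space that strictly contains $\mathbb H$. Then $\dim\mathbb HV\ge2\dim\mathbb H$, so
$$\psi(\mathbb H)\ge\tfrac12\dim\mathbb HV\ge\tfrac12(z-1)=\theta d.$$
In both cases $\psi(U)\ge\theta d$ for every nonzero $U$. Equivalently, $d-\dim UV\le(1-\theta)(d-\dim U)$. By induction, $\dim V^j\ge d-(1-\theta)^jd$.

Reduction modulo $P$ maps the $\mathbb K$-span of $Z^j$ onto $P_1^jV^j$. Its kernel contains $P$ times the $\mathbb K$-span of $Z^{j-1}$, where $Z^0=\mathbb F_q$. Therefore $\dim Z^j\ge\dim Z^{j-1}+\dim V^j$. Summing over $j\le m$ gives
$$\dim Z^m\ge md+1-d/\theta=md+1-2d^2/(z-1).\qquad∎$$

### B. Proof of Lemma 10

Let $H$ be the binary entropy function and put $p=\ell'/n$, so that $\log\binom n{\ell'}=nH(p)-o(n)$. Fix $I$. Suppose that the symbol $\omega$ occurs $b_\omega$ times in $\boldsymbol y$ and $j_\omega$ times in $\boldsymbol x_I$. Then there are at most $\prod_\omega\binom{b_\omega}{j_\omega}$ choices of $J$.

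First let $m\ge3$. A uniform $j$-subset of $[b]$ is determined by its first $b-1$ indicator bits, so $\log\binom bj\le(b-1)H(j/b)$. The inequality is strict when $b\ge3$ and $0<j<b$, because the first two bits are then dependent. Hence there is $\gamma<1-1/m$ such that $\log\binom bj\le\gamma\,bH(j/b)$ for all $1\le b\le m$ and $0\le j\le b$. By concavity of $H$, each $I$ admits at most $2^{\gamma nH(p)}$ sets $J$, which suffices.

Now let $m=2$. A factor $\binom{b_\omega}{j_\omega}$ exceeds $1$ only when $(b_\omega,j_\omega)=(2,1)$. Each such symbol uses one position inside $J$ and one outside. So each $I$ admits at most $2^{n\min\{p,1-p\}}$ sets $J$. For $p\notin[1/3,2/3]$ in the allowed range, $H(p)/2-\min\{p,1-p\}$ is bounded below by a positive constant, and the lemma follows.

For $p\in[1/3,2/3]$, we count $I$ and $J$ together. Let $a_\omega\le2$ be the multiplicity of $\omega$ in $\boldsymbol x$. The number of alignments is at most
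$$\prod_\omega\sum_j\binom{a_\omega}j\binom{b_\omega}j=\prod_\omega\binom{a_\omega+b_\omega}{a_\omega}\le\prod_\omega6^{(a_\omega+b_\omega)/4}=6^{n/2}.$$
This suffices because $\frac12\log6<1.3<\frac32H(1/3)$. ∎

### C. A Converse for Random Deletions

**Lemma 16.** *Let $q\ge n$ and $\varepsilon n\le t\le(1-\varepsilon)n$. For any code $\mathcal C\subseteq\mathbb F_q^n$, a decoder for $t$ random deletions succeeds with probability at most*
$$o(1)+\frac{n^{O(1)}q^{n-t}}{|\mathcal C|\binom nt}.$$

*Proof.* Let $I$ be the set of surviving positions, let $\boldsymbol y=\boldsymbol c_I$, and put $w=\lceil2\varepsilon^{-1}\ln n\rceil$. Call $I$ *spread* if it meets every interval of $w$ positions. This fails with probability at most $n(1-\varepsilon)^w\le1/n$.

Let $R(\boldsymbol c)$ be the set of positions of $\boldsymbol c$ whose symbol also occurs at another position at distance less than $w$. Let $\operatorname{rep}(\boldsymbol y)$ be the number of positions of $\boldsymbol y$ whose symbol occurs among the preceding $w$ positions.

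Given $\boldsymbol c$ and $\boldsymbol y$, a spread set $I$ with $\boldsymbol c_I=\boldsymbol y$ is determined by $I\cap R(\boldsymbol c)$. Indeed, with $I_0=0$, the position $I_i$ is one of the $w$ positions after $I_{i-1}$ and carries the symbol $y_i$. If there are several such candidates, they all lie in $R(\boldsymbol c)$, and $I_i$ is the first one in $I\cap R(\boldsymbol c)$. So there are at most $2^{|R(\boldsymbol c)|}$ such sets $I$.

Join consecutive occurrences of a symbol in $\boldsymbol c$ if they are at distance less than $w$. This partitions $R(\boldsymbol c)$ into paths with at least two vertices, which contain at least $|R(\boldsymbol c)|/3$ disjoint joined pairs. Each pair survives with probability at least $\varepsilon^2/2$, and then adds one to $\operatorname{rep}(\boldsymbol y)$. The survival events have nonpositive covariances.

If $|R(\boldsymbol c)|\ge\log n$, Chebyshev's inequality thus gives $\operatorname{rep}(\boldsymbol y)\ge\varepsilon^2|R(\boldsymbol c)|/12$ with probability $1-o(1)$. Put $B=2^{12/\varepsilon^2}$. For every $\boldsymbol c$, it follows that with probability $1-o(1)$ the set $I$ is spread and $2^{|R(\boldsymbol c)|}\le nB^{\operatorname{rep}(\boldsymbol y)}$.

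We may assume that the decoder is deterministic, so that it assigns one codeword to each $\boldsymbol y$. Its success probability is then at most
$$o(1)+\frac n{|\mathcal C|\binom nt}\sum_{\boldsymbol y\in\mathbb F_q^{n-t}}B^{\operatorname{rep}(\boldsymbol y)}.$$
Choosing the symbols of $\boldsymbol y$ one at a time bounds the sum by $(q+wB)^{n-t}\le q^{n-t}\exp(wB)=q^{n-t}n^{O(1)}$. ∎

## AI statement

This manuscript, including its proofs, was produced by an AI system (Claude).
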